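# A SHARP $N^{3/2}$ WORST-CASE COST FOR HYBRID GRADIENT LANGEVIN DYNAMICS WITH BOUNDED STEPS IN FIXED-DIMENSIONAL LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by scheduling the step sizes and batch sizes in the hybrid gradient Langevin algorithm of He and Xin. The model is binary logistic regression with $N$ observations, a standard normal prior, a fixed dimension of at least two, and bounded features and posterior mode. The algorithm starts at the origin, draws fresh uniform batches, and follows a deterministic schedule with steps at most one. For $N^{-1/2}\le\delta\le\delta_0$, with $\delta_0$ an absolute constant, we prove that $\Theta(N^{3/2}/\delta)$ gradient evaluations are necessary in the worst case, and sufficient, to bring the last iterate within total variation distance $\delta$ of the posterior. For each large $N$, one explicit data set gives the lower bound for all such schedules, even those tuned to it. The upper bound is attained with batch size one. Growing batches therefore improve the worst-case cost by at most a constant factor.

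**Key words:** Langevin dynamics, Batch size schedule, Logistic regression, Lower bound.

**AMS Subject Classification.** 65C05, 62F15, 60H35.

## 1. Introduction.

This paper concerns the computational cost of Bayesian learning by Langevin dynamics with subsampled gradients. He and Xin [1] combined the stochastic gradient Langevin algorithm of [2] with the growing batches of [3]. They gave a weak convergence analysis, and reported that geometrically growing batches outperform a fixed small batch on logistic regression. We ask what the best choice of step sizes and batch sizes can achieve on that model.

Much is now known about upper bounds. For example, [4] established consistency for decreasing steps, [5] gave non-asymptotic Wasserstein estimates, and [6] recently obtained estimates of first order in the step size under a fourth moment condition. The estimates of [5, 6] compare the total variance of the gradient with the smallest curvature of the potential. With $N$ observations and an ill-conditioned design, these can be of orders $N^2$ and $1$. The bound of [6] then requires about $N^2/\delta$ gradient evaluations for Wasserstein accuracy $\delta$. The different sampler of [7] improves the dependence on $\delta$, but its bound contains the same ratio $N^2$.

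A second group of papers studies the limits of subsampling. The works [8, 9, 10] treat constant steps and batches when the curvature is of order $N$ in every direction. The works [11, 12] show that roughly one pass through the data is necessary, and [13] treats general noisy oracles. We know of no earlier lower bound of order $N^{1+c}$, $c>0$, for logistic regression that allows both the steps and the batches to vary.

We show that the correct order is $N^{3/2}/\delta$ for $N^{-1/2}\le\delta\le\delta_0$. The setting is the last iterate of a run started at the origin, with fresh batches and a deterministic schedule, in fixed dimension and with bounded features and mode. The lower bound allows any batch sizes and any steps in $(0,1]$, in any order. It thus includes steps far beyond the stability limit, which is of order $1/N$. The upper bound has no logarithmic factor, needs no condition on the smallest eigenvalue of the design, and uses batch size one. By comparison, the geometric rule of [1] with steps of order $1/N$ costs order $N^2$ on our example.

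The obstruction is that gradient noise in a strongly identified direction produces a drift in a weakly identified one. This mechanism is known for diffusions near a manifold [14] and for stochastic gradient descent [15, 16]. Our contribution to the lower bound is a logistic data set on which this force has one sign over the whole range of the strong coordinate, together with a pathwise inequality showing that no schedule cancels it. The upper bound uses the weak error decomposition of [17], the derivative formula of [18], and a third derivative condition in the spirit of [19]. Its main additional ingredient is a smoothing estimate in the norm of the design matrix, which saves a factor $\sqrt N$.

Section 2 fixes the setting. Sections 3 and 4 prove the lower and upper bounds. Section 5 applies them to the two models tested in [1], and Section 6 discusses their scope.

## 2. Preliminary Results.

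Let the posterior on $\mathbb R^r$ be $\pi\propto e^{-V}$, where

$$V(\theta)=\tfrac12|\theta|^2+\sum_{i=1}^N V_i(\theta),$$

and let $\hat\theta$ be its mode. For binary logistic regression with features $x_i\in\mathbb R^r$ and labels $y_i\in\{-1,1\}$, we have $V_i(\theta)=-\log\sigma(y_ix_i\cdot\theta)$, where $\sigma(z)=1/(1+e^{-z})$.

A *schedule* is a deterministic sequence $(\varepsilon_k,n_k)_{0\le k<m}$ with $0<\varepsilon_k\le1$ and $n_k\in\{1,\dots,N\}$. Put $h_k=\varepsilon_k/2$ and $t_k=\sum_{j<k}h_j$. The hybrid algorithm is

$$\theta_0=0,\qquad \theta_{k+1}=\theta_k-h_kG_k+\sqrt{2h_k}\,\eta_k,\qquad G_k=\theta_k+\frac N{n_k}\sum_{i\in\mathcal I_k}\nabla V_i(\theta_k).\tag{2.1}$$

Here $\eta_k$ is standard normal, $\mathcal I_k$ is a uniform subset of size $n_k$, and all these variables are independent. This is recursion (2.5) of [1], with the term $\theta_k$ omitted in that display restored. The cost and the error of a schedule are

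$$C=\sum_{k<m}n_k,\qquad \mathrm{err}=\sup_A|P(\theta_m\in A)-\pi(A)|.$$

Write $E_k$ for expectation given everything drawn before step $k$. The gradient error $\xi_k=\nabla V(\theta_k)-G_k$ satisfies $E_k\xi_k=0$.

We use two standard facts. First, sample $n$ out of $N$ numbers in $[-1,1]$ without replacement, and let $s^2$ be the population variance. Then the sample mean has

$$\text{variance }\ \frac{s^2}{n}\,\frac{N-n}{N-1}\quad\text{and fourth central moment at most }\ \frac K{n^2},\tag{2.2}$$

with $K$ absolute. The moment bound follows from [20, Theorem 4], which says that sampling with replacement can only increase the expectation of a convex function of the sum. Second, martingale differences $d_k$ with conditional second moments $E_k|d_k|^2$ satisfy, for $p\ge2$,

$$E\Big|\sum_k d_k\Big|^p\le K_p\,E\Big(\sum_kE_k|d_k|^2\Big)^{p/2}+K_p\,E\max_k|d_k|^p;\tag{2.3}$$

see [21, Theorem 21.1].

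## 3. Lower bound.

We use the following data in dimension two. They depend on a number $b\in(0,1/20]$, which will be fixed as an absolute constant.

**The data set.** Let $N'=40\lfloor N/40\rfloor$.

- There are $N'/2$ observations with feature $(1,\,24b/\sqrt N)$. A fraction $3/4$ of them have label $+1$.
- There are $N'/2$ observations with feature $(2,\,-25b/\sqrt N)$. A fraction $9/10$ of them have label $+1$.
- The remaining $N-N'$ observations have feature $0$.

Put $u_*=\log3$. The parameter $(u_*,0)$ reproduces both label frequencies exactly.

Throughout this section, $N$ exceeds a sufficiently large absolute constant. The letters $c,K$ denote positive constants that may change from line to line. They do not depend on $N$, on the schedule or, until it is fixed, on $b$.

Write $\theta=(u,v)$ and $\vartheta=N'/N\in[1/2,1]$. Then

$$V(u,v)=\tfrac12(u^2+v^2)+N\,U\big(u,bv/\sqrt N\big),$$

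where $U$ is convex, has bounded derivatives of orders one to three, and satisfies

$$\nabla U(u,w)=\frac\vartheta2\Big[\big(\sigma(u+24w)-\tfrac34\big)(1,24)+\big(\sigma(2u-25w)-\tfrac9{10}\big)(2,-25)\Big].$$

The numbers are chosen so that, with $t=e^u$,

$$U_w(u,0)=\frac\vartheta4\Big(7-\frac{48}{1+t}+\frac{50}{1+t^2}\Big)=\frac\vartheta4\,\frac{(t-3)^2(7t+1)}{(1+t)(1+t^2)}.$$

Hence, for every real $u$,

$$c\min\{(u-u_*)^2,1\}\le U_w(u,0)\le K\min\{(u-u_*)^2,1\}.\tag{3.1}$$

At $(u_*,0)$ we have $\nabla U=0$, $U_{uw}=0$, $U_{uu}\ge c$ and $U_{ww}\le83$. Set $\lambda=1+b^2U_{ww}(u_*,0)\in[1,5/4]$.

LEMMA 3.1. *We have $|\hat\theta|\le3$. Moreover, $\pi$ is within total variation distance $K/\sqrt N$ of $\mathcal N\big(u_*,1/(NU_{uu}(u_*,0))\big)\otimes\mathcal N(0,1/\lambda)$.*

*Proof.* Use the coordinates $\zeta=(\sqrt N(u-u_*),v)$. Let $\widetilde V=V-V(u_*,0)$ and $q(\zeta)=\frac12(U_{uu}(u_*,0)\zeta_1^2+\lambda\zeta_2^2)$. Taylor's formula gives

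$$|\widetilde V-q|\le K(1+|\zeta|^3)/\sqrt N.$$

Thus $\widetilde V\ge c$ on the unit circle. By convexity, $\widetilde V\ge c|\zeta|$ outside the unit disc, and the minimizer lies inside it. This gives $|\hat\theta|\le3$. It also gives

$$|e^{-\widetilde V}-e^{-q}|\le KN^{-1/2}(1+|\zeta|^3)e^{-c|\zeta|}.$$

Integrate and normalize. □

Write $\theta_k=(u_k,v_k)$, and use superscripts $u,v$ for the components of other vectors. Define

$$\bar u_k=u_k-u_*,\qquad w_k=bv_k/\sqrt N,\qquad e_k=\min\{\bar u_k^2,1\}+w_k^2.$$

The next lemma is needed for nearly full batches.

LEMMA 3.2. *There is $c_0>0$ such that $P(|\bar u_k|\ge c_0/\sqrt N)\ge1/2$ for every $k$.*

*Proof.* Let $\tau=1/(12N)$. Suppose first that $t_k<\tau$. Since $|\partial_uV_i|\le2$, the variable $u_k$ is the sum of a term bounded by $2Nt_k\le1/6$ and a centered Gaussian of variance at most $2\tau$. So $|\bar u_k|\ge1/2$ with probability at least $1/2$.

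Otherwise, let $j<k$ be the largest index with $t_k-t_j\ge\tau$. Put

$$\chi=\sum_{i=j}^{k-1}\sqrt{2h_i}\,\eta_i^u,\qquad p_i=\frac{h_i}{t_k-t_j}.$$

The Gaussian residuals $\sqrt{2h_i}\,\eta_i^u-p_i\chi$, $j\le i<k$, are jointly independent of $\chi$. Condition on them, on all batches, and on all other Gaussian coordinates. Then $\theta_k$ is a function of $\chi$, and

$$\frac{d\theta_k}{d\chi}=\sum_{i=j}^{k-1}p_i\,(I-h_{k-1}\mathcal H_{k-1})\cdots(I-h_{i+1}\mathcal H_{i+1})\binom10,$$

where $\mathcal H_l$ is the Jacobian of the $l$th stochastic gradient. We have $\|\mathcal H_l\|\le3N$ and $t_k-t_{j+1}<\tau$. Each product is therefore within $e^{1/4}-1<1/2$ of $I$, so $du_k/d\chi\ge1/2$. The density of $\chi$ is at most $K\sqrt N$. Hence $P(|\bar u_k|<c_0/\sqrt N)\le Kc_0$, and we choose $c_0$ small. □

We attach to the schedule the deterministic quantities

$$s_k=h_k\sqrt{N/n_k},\qquad \gamma_k=\min\{s_k,\sqrt Ns_k^2\},\qquad \Pi_k=\prod_{j=k+1}^{m-1}(1-\lambda h_j),\qquad \Gamma=\sum_{k<m}\Pi_k\gamma_k.$$

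We will show that the error is essentially at least $\min\{1,\Gamma\}$. For a sequence $a$, write $[a]=\sum_{k<m}\Pi_kh_ka_k$, and let $H=[1]$. Since $\lambda h_k\le5/8$, we have $0<\Pi_k\le1$, and telescoping gives $H\le1$. We also have

$$(1-\lambda h_k)^2\le1-\lambda h_k-\frac{h_k}4,\qquad s_k^2\le\sqrt N\gamma_k,\qquad s_k^2\le\gamma_k^2+\frac{\gamma_k}{\sqrt N}.\tag{3.2}$$

Let $\psi(u)=\sqrt{1+(u-u_*)^2}$, and define the nonnegative random variables

$$B_k=\psi(u_{k+1})-\psi(u_k)-\psi'(u_k)(u_{k+1}-u_k),$$

$$d_k=\sqrt Nh_ke_k+\frac{B_k}{\sqrt N},\qquad D=\sum_{k<m}\Pi_kd_k.$$

LEMMA 3.3. *We have $P(D\ge c\Gamma)\ge c$.*

*Proof.* We first show that $P(d_k\ge c\gamma_k)\ge p$ for an absolute $p>0$. By Lemma 3.2, it suffices to work conditionally on a past for which $|\bar u_k|\ge c_0/\sqrt N$.

Let $c_1\in(0,1)$ be small. If $e_k\ge c_1/\sqrt{n_k}$, then $d_k\ge c_1s_k\ge c_1\gamma_k$. So assume $\bar u_k^2+w_k^2<c_1/\sqrt{n_k}$. We claim that

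$$E_k(G_k^u)^2\ge cN^2/n_k.\tag{3.3}$$

In the first group of observations, the values of $\partial_uV_i$ for the two labels differ by exactly $1$. The population variance of $\partial_uV_i$ is thus at least $3/64$ at every point. So (2.2) proves (3.3) when $n_k\le N/2$.

When $n_k>N/2$, we have $|\bar u_k|\le\sqrt{c_1}$ and $w_k^2\le2c_1/\sqrt N$. Because $U_{uw}(u_*,0)=0$, a small enough $c_1$ gives

$$|U_u(u_k,w_k)|\ge c|\bar u_k|-K\bar u_k^2-Kw_k^2\ge c/\sqrt N.$$

Then $|E_kG_k^u|\ge c\sqrt N-3$, which proves (3.3) in this case too.

By (2.2) and (3.3), $E_k(G_k^u)^4\le K(E_k(G_k^u)^2)^2$. The Paley–Zygmund inequality shows that $|G_k^u|\ge cN/\sqrt{n_k}$ with conditional probability at least $c$. Given $G_k$, the noise $\eta_k^u$ has the sign of $-G_k^u$ with probability $1/2$. When both events occur, $|u_{k+1}-u_k|\ge c\sqrt Ns_k$.

Now $|\bar u_k|\le1$, the function $\psi$ is convex, and $\psi''\ge c$ on $[u_*-2,u_*+2]$. Therefore

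$$B_k\ge c\min\{|u_{k+1}-u_k|,\,|u_{k+1}-u_k|^2\}\ge c\sqrt N\gamma_k.$$

This proves the bound for $d_k$.

Finally, $\sum_k\Pi_k\gamma_k\mathbf 1\{d_k\ge c\gamma_k\}$ takes values in $[0,\Gamma]$ and has mean at least $p\Gamma$. It is therefore at least $p\Gamma/2$ with probability at least $p/2$. □

Next we show that $D$ pushes the weak coordinate downward along every path. Define the linear part of that coordinate by

$$l_0=0,\qquad l_{k+1}=(1-\lambda h_k)l_k+h_k\xi_k^v+\sqrt{2h_k}\,\eta_k^v,$$

and put

$$Q=\frac{[l^2]}{\sqrt N},\qquad \zeta_k=\psi'(u_k)\big(h_k\xi_k^u+\sqrt{2h_k}\,\eta_k^u\big).$$

LEMMA 3.4. *There is an absolute $\kappa>0$ with the following property for all sufficiently small $b$. Set*

$$z(u,v)=v-\frac{\kappa b}{\sqrt N}\big(\psi(u)+2\big),\qquad S=l_m-\frac{\kappa b}{\sqrt N}\sum_{k<m}\Pi_k\zeta_k.$$

*Then*

$$z(\theta_m)\le S-\kappa bD+Kb^3Q,\qquad EQ\le K(\Gamma+N^{-1/2}).\tag{3.4}$$

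*Proof.* Let

$$f_k=\lambda v_k-\partial_vV(\theta_k)=b\sqrt N\big(U_{ww}(u_*,0)w_k-U_w(u_k,w_k)\big).$$

Expand $U_w$ in $w$, and use (3.1) together with $|U_{ww}(u_k,0)-U_{ww}(u_*,0)|\le K\min\{|\bar u_k|,1\}$. Young's inequality gives the first of the bounds

$$f_k\le b\sqrt N(-ce_k+Kw_k^2),\qquad f_k^2\le Kb^2Ne_k.\tag{3.5}$$

The second follows from (3.1) and the boundedness of $U_{ww}$.

The difference $q_k=v_k-l_k$ satisfies $q_0=0$ and $q_{k+1}=(1-\lambda h_k)q_k+h_kf_k$. Hence $q_m=[f]$. By (3.2),

$$q_{k+1}^2\le(1-\lambda h_k)q_k^2-\tfrac18h_kq_k^2+9h_kf_k^2.$$

Multiplying by $\Pi_k$ and summing gives $[q^2]\le72[f^2]$. Consequently

$$[w^2]\le\frac{2b^2}N[l^2]+Kb^4[e].$$

Insert this into the sum of the first bound in (3.5). For small $b$ we obtain

$$v_m\le l_m-c_2b\sqrt N[e]+Kb^3Q,\tag{3.6}$$

with $c_2>0$ absolute.

For the strong coordinate, we have $|\psi'(u_k)|\le\min\{|\bar u_k|,1\}$ and $|U_u(u_k,w_k)|\le K\sqrt{e_k}$. So

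$$\psi'(u_k)\,\partial_uV(\theta_k)\le|u_k|+KNe_k\le\lambda\psi(u_k)+2+KNe_k.$$

By the definition of $B_k$,

$$\psi(u_{k+1})\ge(1-\lambda h_k)\psi(u_k)-2h_k-KNh_ke_k+\zeta_k+B_k.$$

Sum with the weights $\Pi_k$ and use $H\le1$. For an absolute $K_1$, this gives

$$D\le K_1\sqrt N[e]+N^{-1/2}\Big(\psi(u_m)+2-\sum_k\Pi_k\zeta_k\Big).$$

Together with (3.6), this proves the first part of (3.4) with $\kappa=c_2/K_1$.

Finally, (2.2) gives $h_k^2E(\xi_k^v)^2\le Kb^2s_k^2$. Therefore

$$El_{k+1}^2\le(1-\lambda h_k)El_k^2-\tfrac14h_kEl_k^2+K(h_k+s_k^2).$$

Summing with the same weights and using (3.2), we get $E[l^2]\le K(1+\sqrt N\Gamma)$. □

### 3.1. Cost of an arbitrary schedule.

THEOREM 3.5. *There are absolute constants $b,c,K,N_0>0$ such that, for $N\ge N_0$, every schedule run on the data set above satisfies*

$$\mathrm{err}\ge c\min\Big\{1,\frac{N^{3/2}}C\Big\}-\frac K{\sqrt N}.$$

*Moreover, $\mathrm{err}\le c$ implies $\sum_k\varepsilon_k\ge c$.*

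*Proof. Step 1: We bound the error in terms of $\Gamma$.* Write $S=S_0+\sum_k\mu_k$, where

$$S_0=\sum_k\Pi_k\sqrt{2h_k}\,\eta_k^v,\qquad \mu_k=\Pi_k\big(h_k\xi_k^v-\kappa bN^{-1/2}\zeta_k\big).$$

The variable $S_0$ is a centered Gaussian of variance at most $2H$. Conditionally on the whole sequence $(\eta_k^v)$, the $\mu_k$ are martingale differences, because $\mathcal I_k$ and $\eta_k^u$ are independent of that sequence and of the past. By (2.2) and (3.2),

$$\sum_kE\mu_k^2\le Kb^2\sum_k\Pi_k^2\Big(s_k^2+\frac{h_k}N\Big)\le Kb^2\Big(\Gamma^2+\frac1N\Big).\tag{3.7}$$

Let $g=\tanh$, $a=\min\{1,1/\Gamma\}$ and $\bar\Gamma=a\Gamma=\min\{1,\Gamma\}$. Expand $g(aS)$ about $aS_0$. The constant term has mean zero by symmetry, and the linear term has mean zero by the martingale property. Hence

$$|Eg(aS)|\le Kb^2(\bar\Gamma^2+1/N).$$

Since $E(aS)^2\le K$, Lemma 3.3 and Chebyshev's inequality give an event of probability at least $c$ on which $|aS|\le K$ and $D\ge c\Gamma$. The difference $g(aS)-g(aS-\kappa abD)$ is always nonnegative, and on this event it is at least $cb\bar\Gamma$. As $g$ is increasing and 1-Lipschitz, Lemma 3.4 yields

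$$Eg(az(\theta_m))\le-c_3b\bar\Gamma+K_2b^2\bar\Gamma+K/\sqrt N,$$

with $c_3,K_2$ independent of $b$. Now fix $b$ small enough for Lemma 3.4 and such that $K_2b\le c_3/2$.

By Lemma 3.1 and the oddness of $g$, we have $|\int g(az)\,d\pi|\le K/\sqrt N$. Thus

$$\mathrm{err}\ge c\min\{1,\Gamma\}-K/\sqrt N.\tag{3.8}$$

*Step 2: We show that a small error forces $H\ge c$.* By (3.4), (3.7) and Markov's inequality,

$$P(z(\theta_m)\ge1)\le K\big(\sqrt H+\Gamma+N^{-1/2}\big).$$

Lemma 3.1 gives $\pi(z\ge1)\ge c$. If the error is small and $N$ is large, then $\Gamma$ is small by (3.8). So there is $c_4>0$ such that $\mathrm{err}\le c_4$ implies $H\ge c_4$. Since $H\le\sum_k\varepsilon_k$, the last assertion of the theorem follows.

*Step 3: We bound $\Gamma$ in terms of the cost.* For $0<\nu\le1$,

$$\gamma_k\ge h_k\min\Big\{1,\frac{N^{3/2}h_k}{n_k}\Big\}\ge\nu h_k-\frac{\nu^2n_k}{N^{3/2}}.$$

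Indeed, either the minimum is at least $\nu$ or the right side is negative. Hence $\Gamma\ge\nu H-\nu^2C/N^{3/2}$. The choice $\nu=\frac H2\min\{1,N^{3/2}/C\}$ gives

$$\Gamma\ge\frac{H^2}4\min\{1,N^{3/2}/C\}.$$

If $\mathrm{err}>c_4$ there is nothing to prove. Otherwise, combine this bound with Step 2 and (3.8). □

REMARK 3.6. *The algorithm and the prior are invariant under rotations. After a rotation by $45^\circ$, the example has two nearly collinear features of the same size. So the lower bound does not depend on the features being measured on different scales.*

## 4. Upper bound.

We now show that Theorem 3.5 is sharp. Write $|p|_A^2=p\cdot Ap$.

**Assumption A.** Each $V_i$ is smooth, with bounded derivatives of every positive order. There are $L\ge1$ and symmetric matrices $0\preceq M_i\preceq LI$ such that $|\hat\theta|\le L$ and, for all $\theta,p,q,z$,

$$|\nabla V_i(\theta)\cdot p|\le|p|_{M_i},\qquad e^{-L(1+|\theta|)}M_i\preceq\nabla^2V_i(\theta)\preceq M_i,$$

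$$|\nabla^3V_i(\theta)[p,q,z]|\le L|p|_{M_i}|q|_{M_i}|z|.$$

In this section, constants depend only on $r$, $L$ and any displayed subscript. Let $M=I+\sum_iM_i$ and $|p|_*=|M^{-1/2}p|$. Then $|p|_M\le K\sqrt N|p|$ and $\nabla^2V\succeq I$. Summing over $i$ gives

$$e^{-L(1+|\theta|)}M\preceq\nabla^2V(\theta)\preceq M,\qquad|\nabla^2V\,p|_*\le|p|_M,\qquad|\nabla^3V[p,q,\cdot]|_*\le L|p|_M|q|.\tag{4.1}$$

For batch size one we also have

$$|\xi_k|\le KN,\qquad E_k\xi_k\xi_k^T\preceq NM.\tag{4.2}$$

We begin with the smoothing estimate. Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $M$. For $0<\alpha\le1$, define

$$\varphi(t)^2=(3/\alpha)^r\sum_j\lambda_je^{-\alpha\lambda_jt/2},\qquad\Lambda^2=r(3/\alpha)^{r+1}.$$

The function $\varphi$ is decreasing, and

$$\int_0^\infty\varphi^2\le\Lambda^2,\qquad\varphi(t)\le\Lambda t^{-1/2}.\tag{4.3}$$

These two bounds do not involve $M$.

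LEMMA 4.1. *Let $A_t$ be continuous and symmetric, with $\alpha M\preceq A_t\preceq M$. Let $\partial_tJ_{s,t}=-A_tJ_{s,t}$ and $J_{s,s}=I$. Then, for $s\le t$,*

$$\|M^{1/2}J_{s,t}\|\le\varphi(t-s),\qquad\|J_{s,t}M^{1/2}\|\le\varphi(t-s).$$

*Proof.* Take $s=0$ and work in an eigenbasis of $M$. Let $\dot w=-A_tw$ with $|w(0)|=1$, and put $\Phi_j(t)=\sum_{i\le j}\lambda_ie^{-\alpha\lambda_it/2}$. We show by induction on $j$ that

$$\sum_{i\le j}\lambda_iw_i(t)^2\le(3/\alpha)^j\,\Phi_j(t).$$

The case $j=0$ is empty. For the inductive step, write $w=p+q$, where $p$ consists of the first $j-1$ coordinates. Then

$$\frac d{dt}|q|^2=-2q\cdot A_tq-2q\cdot A_tp\le-|q|_{A_t}^2+|p|_{A_t}^2\le-\alpha\lambda_j|q|^2+|p|_M^2.$$

For $t'\le t$ we have $\Phi_{j-1}(t')\le e^{\alpha\lambda_j(t-t')/2}\Phi_{j-1}(t)$. Integrating and using the inductive hypothesis gives

$$\lambda_jw_j(t)^2\le\lambda_je^{-\alpha\lambda_jt}+\frac2\alpha(3/\alpha)^{j-1}\Phi_{j-1}(t).$$

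Since $1+2/\alpha\le3/\alpha$, the induction closes. This proves the first bound. For the second, apply the first to $J_{s,t}^T$, which is the propagator for the time-reversed coefficients. □

Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t$ with $X_0=\theta$, and let $P_t$ be its semigroup. The measure $\pi$ is invariant. On an interval $[0,T]$ we apply Lemma 4.1 with

$$A_t=\nabla^2V(X_t),\qquad\alpha=\exp\Big(-L-L\sup_{t\le T}|X_t|\Big).$$

Then $J$, $\varphi$ and $\Lambda$ are functions of $W$, and $\|J_{s,t}\|\le e^{-(t-s)}$. For $a,p\ge0$,

$$\sup_{t\ge0}E\sup_{t\le s\le t+1}e^{a|X_s|}\le K_ae^{a|\theta|},\qquad E\Lambda^p\le K_p(1+T)e^{K_p|\theta|}.\tag{4.4}$$

To see this, let $\rho_t=(1+|X_t-\hat\theta|^2)^{1/2}$. Itô's formula and strong convexity give $d\rho_t\le(r+1-\rho_t)\,dt+d\mathcal M_t$, where $\mathcal M$ is a continuous martingale with $d\langle\mathcal M\rangle_t\le2\,dt$. Hence

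$$\sup_{t\le s\le t+1}\rho_s\le\rho_0+2(r+1)+\int_0^te^{-(t-s)}d\mathcal M_s+\sup_{t\le s\le t+1}(\mathcal M_s-\mathcal M_t).$$

The last two terms have Gaussian tails, uniformly in $t$. This gives the first bound in (4.4). The second follows by summing over unit intervals.

LEMMA 4.2. *Suppose Assumption A holds. Let $f$ be smooth and compactly supported with $|f|\le1$. Put $f_\tau=P_\tau f$ and $\omega(\tau)=\tau^{-3/2}e^{-\tau/2}$. Then, for $\tau>0$,*

$$\mathrm{Lip}(f_\tau)\le K\tau^{-1/2}e^{-\tau/2},\qquad|\nabla f_\tau(\theta)|_M+\|M^{1/2}\nabla^2f_\tau(\theta)\|\le Ke^{K|\theta|}\omega(\tau).$$

*Proof.* The first derivative of $X_t$ with respect to $\theta$ is $J_{0,t}$. The second is

$$J_t^{(2)}[p,q]=-\int_0^tJ_{s,t}\nabla^3V(X_s)[J_{0,s}p,J_{0,s}q,\cdot]\,ds.$$

Let $t\le1$ and take $T=1$. By (4.1) and Lemma 4.1,

$$|J_t^{(2)}[p,q]|\le L|q|\int_0^t\varphi(t-s)\varphi(s)\,|J_{0,s}p|\,ds.$$

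We may bound $|J_{0,s}p|$ either by $|p|$ or by $\varphi(s)|p|_*$. Splitting the integral at $t/2$ and using Cauchy–Schwarz gives $\int_0^t\varphi(t-s)\varphi(s)^2ds\le2\varphi(t/2)\Lambda^2$. Thus

$$|J_t^{(2)}[p,q]|\le L\Lambda^2|p||q|,\qquad|J_t^{(2)}[p,q]|\le K\Lambda^3t^{-1/2}|p|_*|q|.\tag{4.5}$$

For bounded smooth $g$ with bounded derivatives, the Bismut–Elworthy–Li formula [18] states that

$$\nabla P_tg(\theta)\cdot p=\frac1{\sqrt2\,t}E\Big[g(X_t)\int_0^tJ_{0,s}p\cdot dW_s\Big].$$

It gives $\mathrm{Lip}(P_tf)\le t^{-1/2}$. Together with $\mathrm{Lip}(P_sg)\le e^{-s}\mathrm{Lip}(g)$, this proves the first claim.

Now differentiate the formula once more. We may subtract a constant from $g$, so that $|g(X_t)|\le\mathrm{Lip}(g)|X_t|$. The Itô isometry, (4.4) and the first bound in (4.5) give

$$\|\nabla^2P_tg(\theta)\|\le Ke^{K|\theta|}t^{-1/2}\,\mathrm{Lip}(g).$$

With $\tilde g=P_tg$, the chain rule gives

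$$\nabla P_{2t}g\cdot p=E\,\nabla\tilde g(X_t)\cdot J_{0,t}p,$$

$$\nabla^2P_{2t}g[p,q]=E\Big(\nabla^2\tilde g(X_t)[J_{0,t}p,J_{0,t}q]+\nabla\tilde g(X_t)\cdot J_t^{(2)}[p,q]\Big).$$

Use $|J_{0,t}p|\le\Lambda t^{-1/2}|p|_*$, the second bound in (4.5), and (4.4). We obtain

$$|\nabla P_{2t}g(\theta)|_M+\|M^{1/2}\nabla^2P_{2t}g(\theta)\|\le Ke^{K|\theta|}t^{-1}\,\mathrm{Lip}(g).$$

Finally, take $t=\min\{\tau/3,1\}$ and $g=f_{\tau-2t}$, for which $\mathrm{Lip}(g)\le Kt^{-1/2}e^{-\tau}$. □

We now specify the schedule. For an integer $m\ge64N^{3/2}$, let

$$n_k=1,\qquad\varepsilon_k=\frac8{k+k_0}\Big(1-\frac km\Big)^3,\qquad k_0=\sqrt{mN^{3/2}}.\tag{4.6}$$

For the rest of this section put $\delta=N^{3/2}/m$ and $T=t_m$. Then $\varepsilon_k\le1$, and

$$h_k\le4\sqrt\delta\,N^{-3/2},\qquad T\le K\log(1/\delta).\tag{4.7}$$

Start $X$ at $0$, with $W$ independent of the batches, and realize the algorithm through

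$$\theta(t)=\theta_k-(t-t_k)G_k+\sqrt2\,(W_t-W_{t_k}),\qquad t\in[t_k,t_{k+1}].$$

The next lemma controls the factor $e^{K|\theta|}$ of Lemma 4.2 along the iterates.

LEMMA 4.3. *Under Assumption A and (4.6), $P\big(\sup_{t\le T}|\theta(t)-X_t|>1\big)\le K\delta$.*

*Proof.* Let $\Delta_t=\theta(t)-X_t$, and write $k(t)=k$ on $[t_k,t_{k+1})$. Then $\dot\Delta_t=-A_t\Delta_t+\xi_{k(t)}+\Xi_t$, where

$$\Xi_t=\nabla V(\theta(t))-\nabla V(\theta_{k(t)})-\int_0^1(1-a)\nabla^3V(X_t+a\Delta_t)[\Delta_t,\Delta_t,\cdot]\,da.$$

So $\Delta=Z+Y$, with

$$Z_t=\int_0^tJ_{s,t}\,\xi_{k(s)}\,ds,\qquad Y_t=\int_0^tJ_{s,t}\,\Xi_s\,ds.$$

Expanding the bilinear term and using (4.1), we get

$$|\Xi_t|_*\le\mathcal E_t+L(|Z_t|+|Y_t|)\,|Y_t|_M,\qquad\mathcal E_t=K\sqrt N\big(|\theta(t)-\theta_{k(t)}|+|Z_t|^2\big).$$

Lemma 4.1, applied on the two halves of $[s,t]$, gives $\|M^{1/2}J_{s,t}M^{1/2}\|\le\varphi((t-s)/2)^2$. Let $\|\cdot\|_2$ be the $L^2$ norm on an interval $[0,t^*]\subset[0,T]$. By (4.3), Young's convolution inequality and Cauchy–Schwarz,

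$$\big\||Y|_M\big\|_2\le2\Lambda^2\big\||\Xi|_*\big\|_2,\qquad|Y_{t^*}|\le\Lambda\big\||\Xi|_*\big\|_2.$$

Suppose that $\sup_{t\le T}|\Delta_t|>1$. Take $t^*$ to be the first time at which $|Z|+|Y|=1/(4L\Lambda^2)$. The preceding inequalities give $\||\Xi|_*\|_2\le2\|\mathcal E\|_2$, and hence

$$\Lambda^2\sup_{t\le T}|Z_t|+2\Lambda^3\|\mathcal E\|_{L^2(0,T)}\ge\frac1{4L}.\tag{4.8}$$

It remains to bound the probability of (4.8). Condition on $W$ and fix $t$. Then $Z_t$ is a sum of martingale differences, one for each batch. By (4.2) and (4.7), each is bounded by $K\sqrt{\delta/N}$. Their conditional second moments sum to at most

$$rN\max_kh_k\int_0^t\|J_{s,t}M^{1/2}\|^2ds\le K\Lambda^2\sqrt{\delta/N}.$$

So (2.3) gives

$$E\big(|Z_t|^p\mid W\big)\le K_p\Lambda^p(\delta/N)^{p/4},\qquad p\ge2.\tag{4.9}$$

Also $|Z_t|\le|Z_{t_{k(t)}}|+K\sqrt{\delta/N}$. Summing (4.9) over the grid points and using (4.4), we find

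$$E\Big(\Lambda^2\sup_{t\le T}|Z_t|\Big)^{12}\le K(1+T)\,m\,(\delta/N)^3\le K(1+T)\delta^2.$$

By (2.1), $\theta_k$ is the sum of a vector of norm at most $KN$ and a centered Gaussian with covariance at most $2I$. Hence $\|G_k\|_{L^p}\le K_pN$. By (4.7),

$$\sqrt N\,\|\theta(t)-\theta_{k(t)}\|_{L^p}\le K_p\delta^{1/4}.$$

With (4.4) and (4.9), this gives $E(\Lambda^3\mathcal E_t)^8\le K(1+T)\delta^2$. Jensen's inequality then yields

$$E\big(\Lambda^3\|\mathcal E\|_{L^2(0,T)}\big)^8\le K(1+T)^5\delta^2.$$

By Markov's inequality and (4.7), the event (4.8) has probability at most $K\delta$. □

### 4.1. Total variation error.

THEOREM 4.4. *Under Assumption A, for every $m\ge64N^{3/2}$, the schedule (4.6) has cost $m$ and satisfies*

$$\mathrm{err}\le K\,\frac{N^{3/2}}m,$$

*where $K$ depends only on $r$ and $L$.*

*Proof.* Fix $f$ as in Lemma 4.2. Put $\tau_k=T-t_k$ and $F_k=f_{\tau_k}(\theta_k)$, so that $F_0=P_Tf(0)$ and $F_m=f(\theta_m)$.

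*Step 1: We estimate one iteration.* Condition on $\theta_k=\theta$. For $0\le s\le h_k$, set

$$w=\sqrt2\,(W_{t_k+s}-W_{t_k}),\qquad p=-sG_k+w,\qquad q=\nabla V(\theta+p)-\nabla V(\theta),$$

and write $g=f_{\tau_k-s}$. Itô's formula and the backward equation give

$$E_kF_{k+1}-F_k=\int_0^{h_k}E_k\big[(\xi_k+q)\cdot\nabla g(\theta+p)\big]\,ds.\tag{4.10}$$

Since $\xi_k$ is centered and independent of $w$, the integrand equals

$$E_k\,\xi_k\cdot\big(\nabla g(\theta+p)-\nabla g(\theta+w)\big)+E_k\,q\cdot\big(\nabla g(\theta+p)-\nabla g(\theta)\big)+(E_kq)\cdot\nabla g(\theta).$$

Let $k\le m-2$. We have $|G_k|\le KN(1+|\theta|)$ and $sN\le1$. On the segments involved, Lemma 4.2 therefore bounds $|\nabla g|_M$ and $\|M^{1/2}\nabla^2g\|$ by $Ke^{K|\theta|+K|w|}\omega(\tau_{k+1})$. Up to a factor $Ke^{K|\theta|}\omega(\tau_{k+1})$, the three terms are bounded as follows.

- The first is at most $sN\,E_k|\xi_k|_*\le KsN^{3/2}$, by (4.2).
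- The second is at most $\sqrt N\,E_k(e^{K|w|}|p|^2)$, because $|q|_*\le K\sqrt N|p|$.
- The third is at most $|E_kq|_*\le K\sqrt N\,(|E_kp|+E_k|p|^2)$, by Taylor's formula and (4.1).

Both $|E_kp|$ and $E_k(e^{K|w|}|p|^2)$ are at most $KsN(1+|\theta|)^2$. We conclude that

$$|E_kF_{k+1}-F_k|\le Ke^{K|\theta_k|}N^{3/2}h_k^2\,\omega(\tau_{k+1}),\qquad k\le m-2.\tag{4.11}$$

For the last iteration, use the Lipschitz bound of Lemma 4.2 directly in (4.10). Since $h_{m-1}\le4m^{-4}$, this gives

$$|E_{m-1}F_m-F_{m-1}|\le K(1+|\theta_{m-1}|)\,N/m^2.\tag{4.12}$$

*Step 2: We evaluate the schedule.* The inequalities $j+k_0\le2m$ and $(1-j/m)^3\ge1-3j/m$ give, respectively,

$$\tau_k\ge\frac{(m-k)^4}{2m^4},\qquad\tau_k\ge4\log\frac m{k+k_0}-12.$$

Use the first bound for the power in $\omega$ and the second for the exponential. Then

$$h_k^2\,\omega(\tau_{k+1})\le\frac K{m^2},\qquad k\le m-2.\tag{4.13}$$

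At $k=0$ the same bounds give $T\ge1/2$ and $e^{-T/2}\le K\delta$.

*Step 3: We sum the errors.* Let $\Omega_k$ be the event that $|\theta_j-X_{t_j}|\le1$ for all $j\le k$. These events decrease, and $\Omega_k$ is known before step $k$. By (4.4), $E\,\mathbf 1_{\Omega_k}e^{K|\theta_k|}\le K$. The sum $\sum_k\mathbf 1_{\Omega_k^c}(F_{k+1}-F_k)$ telescopes, so its absolute value is at most $2\cdot\mathbf 1_{\Omega_m^c}$. Lemma 4.3 and (4.11)–(4.13) now give

$$|Ef(\theta_m)-P_Tf(0)|\le K\delta.$$

Strong convexity and integration by parts show that

$$\int|\theta-\hat\theta|^2d\pi\le\int(\theta-\hat\theta)\cdot\nabla V\,d\pi=r.\tag{4.14}$$

By invariance of $\pi$, it follows that $|P_Tf(0)-\int f\,d\pi|\le K\,\mathrm{Lip}(f_T)\le K\delta$. Taking the supremum over $f$ completes the proof. □

## 5. Logistic regression models.

### 5.1. Binary logistic regression.

Fix $r\ge2$ and $R\ge3$. Let $\mathcal D_N$ be the class of binary data sets of size $N$ in $\mathbb R^r$ with $|x_i|\le R$ and $|\hat\theta|\le R$. Let $C^*(N,\delta)$ be the maximum, over data sets in $\mathcal D_N$, of the least cost of a schedule with error at most $\delta$. In this definition the schedule may depend on the data.

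COROLLARY 5.1. *There are absolute constants $c,\delta_0>0$ and a constant $K=K(r,R)$ such that, whenever $N^{-1/2}\le\delta\le\delta_0$,*

$$c\,\frac{N^{3/2}}\delta\le C^*(N,\delta)\le K\,\frac{N^{3/2}}\delta.$$

*One schedule with batch size one attains the upper bound on all of $\mathcal D_N$.*

*Proof.* The loss $\ell=-\log\sigma$ satisfies $|\ell'|\le1$, $|\ell'''|\le1$ and $\frac14e^{-|z|}\le\ell''(z)\le1$. So Assumption A holds with $M_i=x_ix_i^T$ and $L=R^2$, and Theorem 4.4 gives the upper bound.

For the lower bound, append zero coordinates to the features of Section 3. The resulting data set lies in $\mathcal D_N$ by Lemma 3.1, and the first two coordinates evolve as before. A small $\delta_0$ ensures $N\ge N_0$. If $\mathrm{err}\le\delta$, then Theorem 3.5 gives $c\min\{1,N^{3/2}/C\}\le(1+K)\delta$. For small $\delta_0$ the minimum cannot equal $1$, and the bound on $C$ follows. □

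The bound on the mode is a mild condition. Suppose the parameter is drawn from the prior and the labels from the model. Given the data, the parameter then has law $\pi$, so (4.14) gives $E|\hat\theta|^2\le4r$ for every design.

REMARK 5.2. *Consider the geometric rule $n_k=\min\{\lceil1.1^k\rceil,N\}$ of [1], with steps $\varepsilon_k\le L_0/N$ for a fixed $L_0$. By the last assertion of Theorem 3.5, reaching a small constant error on our example takes at least $cN/L_0$ iterations. All but $O(\log N)$ of them use the full data set. The cost is therefore at least of order $N^2$, which exceeds the optimum by a factor of order $\sqrt N$.*

### 5.2. Multinomial logistic regression.

The upper bound also covers the second model of [1]. With $d$ classes, let $\theta=(\beta_1,\dots,\beta_d)$ and

$$V_i(\theta)=\log\sum_je^{\beta_j\cdot x_i}-\beta_{y_i}\cdot x_i,\qquad|x_i|\le R,\quad|\hat\theta|\le R.$$

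For a direction $p=(p_1,\dots,p_d)$, let $a_j=p_j\cdot x_i$, with arithmetic mean $\bar a$. Define $|p|_{M_i}^2=2\sum_j(a_j-\bar a)^2$. Then

$$\max_ja_j-\min_ja_j\le|p|_{M_i}\le\sqrt2R\,|p|.$$

Under the class probabilities, the first derivative of $V_i$ in direction $p$ is the mean of $a_j-a_{y_i}$. The second and third derivatives are joint central moments of the corresponding vectors $a$. This gives the upper bounds in Assumption A. Each class probability is at least $d^{-1}e^{-2R|\theta|}$, so $\nabla^2V_i\succeq(2d)^{-1}e^{-2R|\theta|}M_i$. Thus Assumption A holds with $L$ depending only on $d$ and $R$, and Theorem 4.4 applies.

## 6. Remarks.

For binary logistic regression in fixed dimension $r\ge2$, with bounded features and mode, the best schedule for (2.1) needs order $\sqrt N/\delta$ passes through the data in the worst case, for $N^{-1/2}\le\delta\le\delta_0$. The proof shows why a noisy early phase followed by a short accurate phase is not enough. The displacement $D$ accumulates in the weak direction, and that direction forgets it only slowly.

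The lower bound concerns an ill-conditioned design that varies with $N$. It does not rule out gains from growing batches on other data, or gains in parallel running time. It does not cover steps larger than one, schedules that react to the trajectory, other starting points, reused batches, control variates or preconditioning. For $\delta<N^{-1/2}$ we do not prove a matching lower bound. The constant in our upper bound grows rapidly with the dimension, and we have not tried to optimize it. It would be interesting to find the sharp dependence on the dimension, and to decide whether the exponent $3/2$ persists for the Hamiltonian version proposed at the end of [1].
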